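# The Limits of Series–Parallel Reductions for Attack Graphs with Intermediate Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether a subsystem of an attack graph can always be rewritten in series–parallel form, the form on which the reduction rules of Oruganti, Naghizadeh, and Ahmed operate. The replacement may have any size and any attributes, but it must remain valid for every budget and every loss of the downstream target. We first note that an exact replacement exists if the subsystem has no intermediate losses. We then construct a family of subsystems on one fixed 82-node graph, with a single intermediate loss, that has no such replacements even approximately. The unavoidable error factor in the optimal expected loss grows as a fixed power of the inverse of the smallest attack probability. This holds even if the budget may be misjudged by a factor $1+c$, for an absolute constant $c>0$. Some restriction on the budget factor is necessary: every subsystem has a series–parallel replacement accurate to factors $3/2$ in the budget and $2$ in the loss.

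## I. Introduction

Attacks on a Cyber-Physical System (CPS) often pass through several assets before reaching their target, and each compromised asset can cause a loss of its own. Attack graphs record these dependencies and turn the allocation of a security budget into a minmax problem. Oruganti, Naghizadeh, and Ahmed [1] simplify this problem with rules that merge series paths, parallel paths, and input nodes. They propose using the reduced graphs to compare design interventions.

Such rules stop at subsystems whose attack paths interleave. For linear resistor networks, the corresponding difficulty is overcome by rewriting the troublesome part first, as in the star–delta transformation. This paper asks whether an analogous step can bring every attack subsystem into series–parallel form, using only that subsystem's attributes. The answer is no.

### A. Contributions and paper overview

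*1) A lower bound for series–parallel replacements:* In Section III, we construct subsystems $M_R$ on a fixed 82-node graph, with attack probabilities at least $e^{-388R}$. For large $R$, no series–parallel subsystem reproduces their optimal loss, at all budgets and target losses, within factors $1+c$ in the budget and $e^{cR}$ in the loss (Theorem 1). The replacement can have arbitrarily many nodes, so the main task is to prevent errors from accumulating over arbitrarily many compositions.

*2) The boundary of the lower bound:* Only one node of $M_R$ has a positive stand-alone loss. With no such node, an exact replacement always exists. With factors $3/2$ in the budget and $2$ in the loss, a replacement exists for every subsystem (Proposition 1).

*3) Implications for design:* In Section IV, we show that the error persists at arbitrarily large budgets when a suitable safeguard is added in front of the subsystem. The sufficient budget assumption of [1] therefore does not remove it.

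### B. Related work

The model is that of [1], which extends the homogeneous models of [2], [3]. The resemblance to resistor networks is noted in [2]. Some rules of [1] absorb a fixed downstream loss into the reduced node. Our result concerns replacements chosen independently of that loss, and does not contradict those rules. Tan, Chin, and Ling [4] study series–parallel attack graphs with a different, adaptive attacker. Without intermediate losses, our problem is the interdiction problem of Fulkerson and Harding [5], and Proposition 1(i) follows directly from its linear programming formulation.

Darlington's question of whether grounded linear RC networks have series–parallel equivalents is a classical analogue; see Fialkow [6]. Three-terminal flow networks without costs can be replaced by a star [7]. For three-terminal power-law networks, no bounded number of edges suffices [8], and [9] gives an approximation lower bound. These last two results restrict the *size* of the replacement, whereas we restrict only its *structure*. In a similar spirit, Husić et al. [10] show that standard operations do not generate all valuated matroids.

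Our construction realizes an interlacing array by disjoint paths in a grid. This device comes from Greene's theorem [11] and the work of Alekseev, Podkopaeva, and Szenes [12]. The resulting cell diagram is a honeycomb in the sense of Knutson and Tao [13]. We also use a standard lattice argument of Topkis [14]. The contribution here is the particular array, together with the proof that its honeycomb cannot be approached by series and parallel compositions.

## II. The Security Game Framework

### A. The attack graph

A subsystem, or *module*, $M$ is a finite directed acyclic graph with designated entry and exit nodes. Every node lies on a path from an entry to an exit. Node $v$ has a default attack probability $p_v\in(0,1]$, a stand-alone loss $L_v\ge0$, and a sensitivity $\kappa_v>0$. The normalization $\kappa_v\ge1$ of [1] is a choice of budget unit.

Every exit is joined to a target with loss $Z>0$. The target has attack probability $1$ and receives no investment.

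A two-terminal series–parallel digraph is built from single arcs by two operations. A series composition identifies the sink of one graph with the source of another. A parallel composition identifies the two sources and the two sinks. We call $M$ *series–parallel* if adding the target, and a source joined to all entries, produces such a digraph.

### B. The security game

The defender divides a budget $B$ among the nodes, and the attacker then selects a path $P$ from an entry to the target. The equilibrium loss is

$$\Lambda_M(B,Z)=\min_{x\ge0,\ \sum x_v\le B}\ \max_P\ \sum_{v\in P}L_v\prod_{u\in P,\ u\preceq v}p_ue^{-\kappa_ux_u},$$

where $\preceq$ is the order along $P$.

**Definition 1 (Surrogates).** A module $M'$ is a *$(\beta,K)$-surrogate* of $M$ if, for all $B\ge0$ and $Z>0$,

$$\Lambda_{M'}(\beta B,Z)\le K\Lambda_M(B,Z)\quad\text{and}\quad\Lambda_M(\beta B,Z)\le K\Lambda_{M'}(B,Z).$$

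The case $\beta=K=1$ is the equivalence of [1], required for every budget and target loss. We will work with the *required budget*

$$F_M(y,z)=\min\{B\ge0:\Lambda_M(B,e^z)\le e^y\}.$$

In these terms, Definition 1 says that for all $y,z$,

$$F_{M'}(y+\log K,z)\le\beta F_M(y,z),\qquad F_M(y+\log K,z)\le\beta F_{M'}(y,z).\tag{1}$$

Throughout, $(u)_+=\max(u,0)$, and all constants in $O(\cdot)$ are absolute.

## III. Attack Graph Reductions

We first identify cases in which series–parallel surrogates exist. We then present the construction and a sequence of lemmas leading to Theorem 1. All proofs are in Appendix II.

### A. Reductions that are always possible

**Proposition 1.**

(i) A module whose nodes all have zero stand-alone loss has a series–parallel $(1,1)$-surrogate.

(ii) Every module has a series–parallel $(3/2,2)$-surrogate.

The second surrogate pays separately for protecting the target and for protecting the intermediate assets. What cannot always be reproduced is the way these two tasks share investments.

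### B. The module $M_R$

Consider the following sequences, each padded with zeros:

$$\begin{aligned}
\lambda^0&=(18,18,17,14,11,8,6,3,2),\\
\lambda^1&=(18,18,17,14,11,8,5,2),\\
\lambda^2&=(18,17,14,11,9,7,4,1),\\
\lambda^3&=(18,16,13,10,7,4,1),\\
\lambda^4&=(16,15,12,10,7,4,1).
\end{aligned}$$

For $5\le r\le11$, obtain $\lambda^r$ by deleting the first entry of $\lambda^{r-1}$. The sequences interlace, meaning that $\lambda^{r-1}_i\ge\lambda^r_i\ge\lambda^{r-1}_{i+1}$, and $\lambda^r$ has at most $11-r$ nonzero entries. Define the weights $w_{r,i}=\lambda_i^{r-1}-\lambda_i^r\in[0,3]$.

For $R\ge1$, the module $M_R$ has the following $11+66+4+1=82$ nodes.

| Nodes | $p$ | $L$ | $\kappa$ |
|---|---|---|---|
| Entries $n_r$, $1\le r\le11$ | $e^{-3Rr}$ | 0 | 1 |
| Grid nodes $(r,i)$ with $r,i\ge1$ and $r+i\le12$ | $e^{R(w_{r,i}-3)}$ | 0 | 1 |
| Gates $h_r$, $1\le r\le4$ | $e^{-97Rr}$ | 0 | 1 |
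| Asset $h$ | 1 | 1 | 1/4 |

The edges are $n_r\to(r,1)$, the grid edges $(r,i)\to(r+1,i)$ and $(r,i)\to(r,i+1)$, and $n_r\to h_r\to h$ for $r\le4$. The exits are $h$ and the grid nodes with $r+i=12$.

Write $t=y-z$, and define

$$F^*(y,z)=\max_{0\le s\le4,\ 0\le k\le11-s}\Big[\sum_{i=1}^k(\lambda^s_i-t)-\sum_{r=1}^s(100r+y)\Big].$$

**Lemma 1 (Required budget).** For all $y$ and all $z\le-36$,

$$\big|F_{M_R}(Ry,R(z+36))-RF^*(y,z)\big|\le4\log2.$$

### C. The cells of $F^*$

We examine $F^*$ on the region $Q=\{0\le t\le18,\ -450\le y\le-50\}$. Put

$$A_s(t)=\sum_i(\lambda_i^s-t)_+,\qquad Y_j(t)=-100j-A_{j-1}(t)+A_j(t).$$

For $1\le j\le4$, the curve $y=Y_j(t)$ is called *zigzag* $j$. By interlacing, its slopes are $0$ or $1$, and $Y_j(t)\in[-100j-12,-100j]$. The zigzags divide $Q$ into five *bands*, numbered $s=0,\dots,4$ from the top. The maximum defining $F^*$ is attained at the index $s$ in band $s$. For $j=1,2,3$, band $j$ has width $W_j(t)=Y_j(t)-Y_{j+1}(t)$.

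Band $s$ has a *wall* at each $t\in(0,18)$ that is an entry of $\lambda^s$. The walls divide the bands into closed *cells*. A cell is labelled $\sigma=(s,k)$, where $k$ is the number of entries of $\lambda^s$ exceeding $t$ in its interior. On this cell, $F^*$ is affine in $(y,z)$ with gradient $(-(k+s),k)$.

Let $\mathcal P$ be the set of integer points lying in at least two cells. A *side* joins two consecutive integer points of a wall or a zigzag. We orient wall sides by increasing $y$ and zigzag sides by increasing $t$. There are three kinds.

| Side | Change in $(y,z)$ | Adjacent cells |
|---|---|---|
| Wall | $(1,1)$ | $(s,k)$ and $(s,k+1)$ |
| Sloped, on zigzag $j$ | $(1,0)$ | $(j-1,k+1)$ and $(j,k)$ |
| Flat, on zigzag $j$ | $(0,-1)$ | $(j-1,k)$ and $(j,k)$ |

**Lemma 2 (Properties of the array).**

(i) For $j=1,2,3$, band $j$ has a wall at a value of $t$ where no other band has one. Bands $1$ and $3$ never have walls at the same $t$.

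(ii) For $j=1,2,3$, there are a wall $t^*$ of band $j$ and an integer $t\in[0,t^*)$ with $W_j(t)\le W_j(t^*)-1$. There is also such a pair with $t\in(t^*,18]$.

(iii) Call $k$ the *level* of the cell $(s,k)$, and let $\mathcal L=\{1,\dots,8\}$. Every point of $\mathcal P$ lies in a cell whose level is in $\mathcal L$. For each $\ell\in\mathcal L$, some $\nu_\ell\in\mathcal P$ lies in cells of all three levels $\ell-1,\ell,\ell+1$. Both statements also hold with level $k+s$ and $\mathcal L=\{3,\dots,10\}$.

Intuitively, (i) forces a parallel composition to split the whole diagram proportionally. Property (ii) forces a series composition to leave all four zigzags in the same part. Property (iii) then prevents the other part from altering the diagram.

### D. Removing the intermediate losses

A *grounded network* is a two-terminal series–parallel digraph together with a ground vertex $g$ and an arc, called a *leg*, from each non-terminal vertex to $g$. Every arc $e=(u,v)$, including the legs, has a polyhedral convex cost $\phi_e(\pi_v-\pi_u)$, which may take the value $+\infty$. The *value* $N(y,z)$ is the minimum total cost over potentials $\pi$ that equal $y$ at the source, $z$ at the sink, and $0$ at $g$. This is the dual of a three-terminal minimum cost flow problem.

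**Lemma 3 (Linearization).** Let $M'$ be a series–parallel module. Let $\mathcal S\subset\mathbb R^2$ be a finite set with mean $\bar q$, and let $\theta\in(0,1)$. There is a grounded network such that every $q\in\mathcal S$ satisfies $0\le N(q)\le F_{M'}(q)$ and

$$F_{M'}\Big((1-\theta)q+\theta\bar q+\log\tfrac{|\mathcal S|}{\theta}\cdot(1,1)\Big)\le(1-\theta)N(q)+\theta\max_{\mathcal S}F_{M'}.$$

The shift $\log(|\mathcal S|/\theta)$ does not depend on the size of $M'$, which is what allows replacements of unrestricted size.

### E. Series and parallel compositions

Let $\mathcal T$ be the finite set of points of $Q$ for which $4y$ and $4z$ are integers. In Lemmas 4–7, fix a grounded network with $|N-F^*|\le\varepsilon$ on $\mathcal T$. A *flow* assigns a real number to each arc and is conserved at every vertex other than the source, sink, and ground.

**Lemma 4 (Potentials and flows).** There are potentials $\pi^\nu$ with terminal values $(y,z,0)$ for each $\nu=(y,z)\in\mathcal P$, flows $f^\sigma$ for each cell $\sigma$, and numbers $G_e(\nu,\sigma)\ge0$ with the following properties. Write $\nu'=(y',z')$ and $\delta=\pi^\nu-\pi^{\nu'}$.

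(i) $\delta_v\le\max(0,y-y',z-z')$ at every vertex $v$.

(ii) $(f_e^\sigma-f_e^{\sigma'})(\delta_v-\delta_u)\ge-G_e(\nu,\sigma)-G_e(\nu',\sigma')$ on every arc $e=(u,v)$.

(iii) If $\nu\in\sigma$, then $\sum_eG_e(\nu,\sigma)=O(\varepsilon)$. The flow $f^{(s,k)}$ sends $s+O(\varepsilon)$ into $g$.

Fix a series–parallel decomposition of the network, placing the leg of each vertex in parallel with one arc leaving that vertex. We call the pieces of this decomposition *blocks*. A block $H$ has three terminals: its source $a$, its sink $b$, and $g$. The smallest blocks are a single arc $a\to b$, and a single leg $a\to g$ with $b$ isolated.

Let $I^\sigma(H)$ and $J^\sigma(H)$ be the amounts of $f^\sigma$ that leave $a$ and enter $b$, respectively, within $H$. Their difference $S^\sigma(H)=I^\sigma(H)-J^\sigma(H)$ enters $g$. Define the *mass*, *defect*, and *drift* of $H$ by

$$\begin{aligned}
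m(H)&=S^{(1,2)}(H)-S^{(0,2)}(H),\\
D(H)&=\sum_\sigma\sum_{\nu\in\mathcal P\cap\sigma}\sum_{e\in H}G_e(\nu,\sigma),\\
d(H)&=\operatorname{osc}(\pi_a^\nu-y)+\operatorname{osc}(\pi_b^\nu-z).
\end{aligned}$$

Here $\operatorname{osc}$ is the maximum minus the minimum over $\nu=(y,z)\in\mathcal P$. Mass and defect are additive under both kinds of composition.

**Lemma 5 (Transfers).** Let $\nu,\nu'\in\mathcal P$ with $\nu\in\sigma$ and $\nu'\in\sigma'$. Put $\delta=\pi^\nu-\pi^{\nu'}$, and let $\Delta f$ be the restriction of $f^\sigma-f^{\sigma'}$ to a block $H$.

(a) Suppose $\Delta f$ has net outflow at least $\mu>0$ at a terminal $u$, and net inflow at least $\mu$ at a terminal $u'$. Then $\mu(\delta_u-\delta_{u'})\le D(H)$.

(b) Suppose both points lie in both cells, and $\Delta f$ has net outflow $\varphi$ at a terminal $u$. Then $|\varphi|\,|\delta_u-\delta_{u'}|\le2D(H)$ for some other terminal $u'$.

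**Lemma 6 (Flows of a block).** If $d(H)\le1/4$, then for all cells $\sigma=(s,k)$ and $\sigma'=(s',k')$,

$$\begin{aligned}
I^\sigma(H)-I^{\sigma'}(H)&=m(H)(k+s-k'-s')+O(D(H)),\\
J^\sigma(H)-J^{\sigma'}(H)&=m(H)(k-k')+O(D(H)).
\end{aligned}$$

**Lemma 7 (Series compositions).** There are absolute constants $\eta\in(0,1/4]$ and $C_0$ with the following property. Let $H$ be a series composition with $m(H)>0$, $d(H)\le\eta$, and $D(H)\le\eta\,m(H)$. Then its two parts can be named $H'$ and $H''$ so that

$$|m(H'')|\le C_0D(H''),\qquad d(H')\le d(H)+C_0\frac{D(H'')}{m(H)}.$$

Both errors in Lemma 7 are charged to the defect of the discarded part $H''$ alone. No defect is charged twice, however deep the decomposition is. This leads to the following bound.

**Proposition 2.** There is an absolute constant $\varepsilon_0>0$ such that no grounded network satisfies $|N-F^*|\le\varepsilon_0$ on $\mathcal T$.

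### F. The lower bound

**Theorem 1.** There are absolute constants $c>0$ and $R_0$ such that, for every $R\ge R_0$, the module $M_R$ has no series–parallel $(1+c,\,e^{cR})$-surrogate of any size.

**Remark 1.** Heterogeneous sensitivities are not essential. Delete $h$, and make the four gates exits with stand-alone loss $1$. All sensitivities are then $1$, and Lemma 1 and Theorem 1 hold with the same proofs.

## IV. Network Design Interventions

One intervention considered in [1] is the addition of a safeguard in series. Let $M^\kappa$ be obtained from $M$ by placing one new entry node, with $p=1$, $L=0$, and sensitivity $\kappa$, before all its entries. This has the shape of the base network of [1], with $M$ in place of the intermediate node.

**Corollary 1.** Let $R\ge R_0$, and let $M'$ be any series–parallel module. There are $\kappa>0$ and $Z>0$ such that the equilibrium losses of $(M_R)^\kappa$ and $(M')^\kappa$ differ by a factor greater than $e^{cR}$ at arbitrarily large budgets.

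**In summary,** a designer cannot in general build one series–parallel model of a subsystem and reuse it as the surrounding safeguards and assets change.

## V. Conclusion and Future Work

We showed that one intermediate loss can prevent a module from having any accurate series–parallel replacement that is valid for all budgets and target losses. The error in the loss is unbounded on a fixed graph, even with a small constant slack in the budget. We have not computed the constant $c$. The threshold budget factor at which a bounded loss factor becomes possible lies between $1+c$ and $3/2$, and its value remains open. It also remains open whether replacements of some larger bounded treewidth suffice.

## References

[1] P. S. Oruganti, P. Naghizadeh, and Q. Ahmed, "The impact of network design interventions on the security of interdependent systems," arXiv:2302.05411, 2023.

[2] P. S. Oruganti, P. Naghizadeh, and Q. Ahmed, "The impact of network design interventions on CPS security," arXiv:2109.14555, 2021.

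[3] M. Abdallah, P. Naghizadeh, A. R. Hota, T. Cason, S. Bagchi, and S. Sundaram, "Behavioral and game-theoretic security investments in interdependent systems modeled by attack graphs," *IEEE Trans. Control Netw. Syst.*, 2020.

[4] R. K. M. Tan, H. H. Chin, and C. K. Ling, "Security games on series-parallel attack graphs with adaptive attackers," arXiv:2608.21259, 2026.

[5] D. R. Fulkerson and G. C. Harding, "Maximizing the minimum source-sink path subject to a budget constraint," *Math. Programming*, 1977.

[6] A. Fialkow, "A limitation of the series-parallel structure," *IEEE Trans. Circuit Theory*, 1968.

[7] E. Chambers and D. Eppstein, "Flows in one-crossing-minor-free graphs," arXiv:1007.1484, 2010.

[8] M. Klimm, M. E. Pfetsch, R. Raber, and M. Skutella, "Reduction of potential-based flow networks," *Math. Oper. Res.*, 2023.

[9] "Exact incompressibility and an approximation lower bound for three-terminal power-law networks," arXiv:2612.22878, 2026.

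[10] E. Husić, G. Loho, B. Smith, and L. A. Végh, "On complete classes of valuated matroids," arXiv:2107.06961, 2021.

[11] C. Greene, "An extension of Schensted's theorem," *Adv. Math.*, 1974.

[12] A. Alekseev, M. Podkopaeva, and A. Szenes, "The Horn problem and planar networks," arXiv:1207.0640, 2012.

[13] A. Knutson and T. Tao, "The honeycomb model of $GL_n(\mathbb C)$ tensor products I," *J. Amer. Math. Soc.*, 1999.

[14] D. M. Topkis, "Minimizing a submodular function on a lattice," *Oper. Res.*, 1978.

## Appendix I. Summary of Notation

| Symbol | Description |
|---|---|
| $\Lambda_M$, $F_M$ | Equilibrium loss and required budget of a module |
| $y$, $z$, $t=y-z$ | Logarithms of the tolerated loss and target loss, and their difference |
| $Y_j$, $W_j$ | Height of zigzag $j$ and width of band $j$ |
| $\mathcal P$, $\mathcal T$ | Integer points shared by cells, and test points |
| $\pi^\nu$, $f^\sigma$ | Potential at a point and flow of a cell |
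| $I$, $J$, $S$ | Flows at the source, sink, and ground of a block |
| $m$, $D$, $d$ | Mass, defect, and drift of a block |

## Appendix II. Proofs for Sections III and IV

### A. Proof of Proposition 1

(i) Without intermediate losses, $F_M$ is the minimum of $\sum x_v$ subject to $x\ge0$ and

$$\sum_{v\in P}\kappa_vx_v\ge z-y+\sum_{v\in P}\log p_v\quad\text{for all paths }P.$$

It is therefore a convex, nondecreasing, piecewise linear function of $z-y$ that vanishes for $z-y\le0$. Write it as $\sum_ic_i(z-y-\tau_i)_+$ with $c_i>0$ and $\tau_i\ge0$. Parallel nodes with $p=e^{-\tau_i}$, $L=0$, and $\kappa=1/c_i$ have the same required budget.

(ii) By (i), we may assume that some $L_v>0$. Let $F_1(y)$ be the required budget when the target loss is set to zero. Let $F_2(y,z)$ be the required budget when the intermediate losses are set to zero. Monotonicity in the losses, and adding the two optimal investment profiles, give

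$$\max(F_1,F_2)\le F_M(y,z),\qquad F_M(y+\log2,z)\le F_1+F_2.\tag{2}$$

The logarithm of each nonzero path loss is convex in $x$, so $F_1$ is convex. It vanishes exactly on a half-line $[y_0,\infty)$. Below $y_0$, the magnitude of its slope lies between $\min_v1/\kappa_v$ and $\sum_v1/\kappa_v$. Round this magnitude down to a power of $9/8$ and multiply by $3/4$. This gives a finite sum $E_1(y)=\sum_ic_i'(y_i-y)_+$ with $\frac23F_1\le E_1\le\frac34F_1$. Put $E_2=\frac34F_2$.

Realize $E_2$ by parallel nodes as in (i). Call a node a *wire* if it has $p=1$, $L=0$, and $1/\kappa$ equal to the sum of $1/\kappa$ over these parallel nodes. Build $M'$ from three stages in series:

1. Nodes with $p=1$, $L=e^{y_i}$, and $\kappa=1/c_i'$, in parallel with one wire.
2. A second wire.
3. The parallel nodes realizing $E_2$.

To keep the loss at most $e^y$, the nodes with positive loss need $E_1$ in total. The paths through both wires need a further $E_2$, since investment on a wire can be moved to the last stage at no cost. Conversely, these two investments keep the loss at most $2e^y$. Hence

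$$F_{M'}(y+\log2,z)\le E_1+E_2\le F_{M'}(y,z).$$

Together with (2), this gives (1) with $\beta=3/2$ and $K=2$. ∎

### B. Proof of Lemma 1

We first show that, for $k\le11-s$, the maximum total weight of $k$ node-disjoint grid paths starting from entries $n_r$ with $r>s$ is $\sum_{i\le k}\lambda_i^s$.

Assign to the node $(r,i)$ the interval $(\lambda_i^r,\lambda_i^{r-1}]$, which has length $w_{r,i}$. For fixed $i$, the intervals with $r>s$ partition $(0,\lambda_i^s]$. By interlacing, the intervals along any one path are disjoint. So $k$ disjoint paths cover a number $\xi>0$ at most $\min(k,\#\{i:\lambda_i^s\ge\xi\})$ times. Integrating over $\xi$ gives the upper bound.

For equality, let path $j$, for $1\le j\le k$, follow row $s+j$ to column $k+1-j$ and then follow that column to its exit. These paths are disjoint and cover all nodes with $r>s$ and $i\le k$.

Now take the target loss $Z=e^{R(z+36)}\le1$ and the tolerated loss $e^{Ry}$. On every path, all losses occur at or after the last node of the module. The constraint for a path $P$ is therefore $\sum_{v\in P}\kappa_vx_v\ge\rho_P$, where

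- $\rho_P=R(w(P)-t)$ for a grid path of weight $w(P)$;
- $\rho_P=-R(100r+y)+\log(1+Z)$ for the path through $h_r$.

The dual linear program packs paths of maximum total $\rho_P$ subject to node capacities $1/\kappa_v$. This is a minimum cost flow problem with integer capacities. It therefore has an optimal solution consisting of paths that are disjoint except at $h$.

Consider such a family with $s$ gate paths and $k$ grid paths, so that $k+s\le11$. Using gates other than $h_1,\dots,h_s$ loses at least $100R$, while the total weight of the grid is $97$. We may thus assume that the first $s$ gates are used. The first part of the proof then gives the value $RF^*$, apart from at most four terms $\log(1+Z)\le\log2$. ∎

### C. Proof of Lemma 2

(i) Take $t=5,9,13$ for $j=1,2,3$. The walls of band $1$ are congruent to $2$ modulo $3$, and those of band $3$ are congruent to $1$.

(ii) From $W_j=100+2A_j-A_{j-1}-A_{j+1}$, we compute

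$$\begin{aligned}
W_1(0)&=108,&W_1(2)&=109,&W_1(18)&=100,\\
W_2(1)&=99,&W_2(9)&=94,&W_2(17)&=99,\\
W_3(0)&=92,&W_3(16)&=101,&W_3(18)&=100.
\end{aligned}$$

Use the wall $2$ of band $1$, the walls $17$ and $1$ of band $2$, and the wall $16$ of band $3$.

(iii) For level $k$, the only cells with level outside $\mathcal L$ are $(4,0)$ and $(0,9)$. For level $k+s$, they are $(0,2)$ and $(4,7)$. In each case the two cells are disjoint, which proves the first claim.

The points $\nu_\ell$ are listed below, where $[j,t]$ denotes the point of zigzag $j$ at $t$.

| Level $k$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| $\nu_\ell$ | [4,16] | [2,17] | [2,14] | [2,11] | [3,7] | [3,4] | [3,1] | [1,2] |

| Level $k+s$ | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|
| $\nu_\ell$ | [1,17] | [1,14] | [1,11] | [1,8] | [4,10] | [4,7] | [4,4] | [4,1] |

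To check an entry, note that if $t=\lambda^s_i$ with $s\in\{j-1,j\}$, then $[j,t]$ lies in the cells $(s,i-1)$ and $(s,i)$. ∎

### D. Proof of Lemma 3

Add the source and target to $M'$, and split each node $v$ of $M'$ into an arc $v^-\to v^+$. The resulting digraph is series–parallel. Give the source the potential $y$ and the target the potential $z$. Then $F_{M'}(y,z)$ is the minimum of

$$\sum_v\frac1{\kappa_v}\big(\pi_{v^+}-\pi_{v^-}+\log p_v\big)_+\tag{3}$$

subject to $\pi_u\le y$ for each arc from the source to a vertex $u$, and

$$e^{\pi_{v^+}}\ge L_v+e^{\pi_u}\quad\text{for each arc }v^+\to u.\tag{4}$$

Indeed, given investments, let $e^{\pi_{v^-}}$ and $e^{\pi_{v^+}}$ be the worst expected losses from $v$ onward, before and after a successful attack on $v$. Conversely, given feasible potentials, invest the summands of (3). Backward induction shows that the same quantities then bound the losses.

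For each $q\in\mathcal S$, choose an optimal potential $\hat\pi^q$, and set $\underline\pi_u=\min_q\hat\pi^q_u$. Define the grounded network by keeping (3) and the source constraints, relaxing (4) to $\pi_u\le\pi_{v^+}$, and imposing $\pi_u\ge\underline\pi_u$ on the leg of each non-terminal vertex $u$. Each $\hat\pi^q$ is feasible, so $0\le N(q)\le F_{M'}(q)$.

Let $\pi$ be optimal for $N(q)$. Put $\zeta=\theta/|\mathcal S|$ and define, at every vertex other than $g$,

$$\tilde\pi=(1-\theta)\pi+\zeta\sum_{q'\in\mathcal S}\hat\pi^{q'}+\log\frac1\zeta.$$

We check (4) for $\tilde\pi$ on an arc $v^+\to u$. Let $\omega=L_ve^{-\underline\pi_{v^+}}$. The potential attaining $\underline\pi_{v^+}$ satisfies (4), so $\omega<1$, and its value at $u$ minus its value at $v^+$ is at most $\log(1-\omega)$. For every other potential in the mixture, this difference is at most $0$. Therefore

$$e^{\tilde\pi_u-\tilde\pi_{v^+}}\le(1-\omega)^\zeta\le1-\zeta\omega.$$

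Also $\tilde\pi_{v^+}\ge\underline\pi_{v^+}+\log(1/\zeta)$, so $L_ve^{-\tilde\pi_{v^+}}\le\zeta\omega$. Adding the two bounds gives (4). The source constraints are preserved as well. Since (3) is convex and unchanged by a common shift, the claimed inequality follows. ∎

### E. Proof of Lemma 4

Use the legs to confine the non-terminal potentials to a bounded interval, large enough that $N$ is unchanged on $\mathcal T$.

For two potentials $\pi$ and $\rho$, consider their pointwise minimum and maximum. Across any arc, the differences of these two lie between the differences of $\pi$ and $\rho$, and have the same sum. Convexity gives

$$\operatorname{cost}(\pi\wedge\rho)+\operatorname{cost}(\pi\vee\rho)\le\operatorname{cost}(\pi)+\operatorname{cost}(\rho).\tag{5}$$

The optimal potentials at $\nu$ thus form a compact set closed under $\wedge$. Let $\pi^\nu$ be its least element.

For (i), put $\xi=\max(0,y-y',z-z')$ and $\rho=\pi^{\nu'}+\xi$. Then $\pi^\nu\wedge\rho$ has the terminal values of $\nu$, and $(\pi^\nu\vee\rho)-\xi$ has those of $\nu'$. By (5), both are optimal. Since $\pi^\nu$ is least, $\pi^\nu\le\rho$.

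For each cell $\sigma$, choose $q_\sigma\in\mathcal T$ whose four neighbours $q_\sigma\pm(\frac14,0)$ and $q_\sigma\pm(0,\frac14)$ lie in $\sigma$. Let $\tau^\sigma_e$ be the arc differences of an optimal potential at $q_\sigma$. Linear programming duality gives a flow $f^\sigma$ with $f_e^\sigma\in\partial\phi_e(\tau^\sigma_e)$ for all $e$. For a potential $\pi$ with arc differences $\tau_e$, define

$$G_e(\pi,\sigma)=\phi_e(\tau_e)-\phi_e(\tau_e^\sigma)-f_e^\sigma(\tau_e-\tau_e^\sigma)\ge0,$$

and put $G_e(\nu,\sigma)=G_e(\pi^\nu,\sigma)$. The left side of (ii) equals

$$G_e(\nu,\sigma')+G_e(\nu',\sigma)-G_e(\nu,\sigma)-G_e(\nu',\sigma'),$$

which proves (ii).

Let $I$ and $J$ be the amounts of $f^\sigma$ leaving the source and entering the sink. If $\pi$ is optimal at $q$, flow conservation gives

$$0\le\sum_eG_e(\pi,\sigma)=N(q)-N(q_\sigma)-\langle(-I,J),\,q-q_\sigma\rangle.$$

Applying this at the four neighbours of $q_\sigma$ yields $I=k+s+O(\varepsilon)$ and $J=k+O(\varepsilon)$. Applying it at $q=\nu\in\sigma$ then yields (iii), since $F^*$ is affine on $\sigma$. ∎

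### F. Proof of Lemma 5

(a) Decompose $\Delta f$ into cycles and paths that traverse each arc in the direction of the sign of $\Delta f$. The paths run from terminals with net outflow to terminals with net inflow. There are only three terminals, so at least $\mu$ units travel from $u$ to $u'$.

Along each such path, $\delta_u-\delta_{u'}$ is at most the sum of the decreases of $\delta$. Summing over these paths and using Lemma 4(ii),

$$\mu(\delta_u-\delta_{u'})\le\sum_{e=(v,v')\in H}\big(-\Delta f_e(\delta_{v'}-\delta_v)\big)_+\le D(H).$$

(b) The terminal $u$ exchanges at least $|\varphi|/2$ with one other terminal. Apply (a) twice, the second time with $\nu$ and $\nu'$ interchanged. ∎

### G. Proof of Lemma 6

Write $\approx$ for equality up to $O(D(H))$. Since $d(H)\le1/4$, along every side one terminal's potential changes by at least $3/4$ relative to both other terminals. This terminal is $g$ on wall sides, $a$ on sloped sides, and $b$ on flat sides. By Lemma 5(b), the two adjacent cells have approximately equal values of $S$, $I$, and $J$, respectively.

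In particular, $S$ is approximately constant on each band. Let $\alpha_j$ be its increase from band $j-1$ to band $j$, so that $\alpha_1\approx m(H)$. For non-integer $t$, let $\sigma_s=(s,k_s)$ be the cell of band $s$ at $t$. On both sloped and flat sides,

$$J^{\sigma_j}-J^{\sigma_{j-1}}\approx\alpha_j(k_j-k_{j-1}).\tag{6}$$

Add (6) for $j$ and $j+1$, and move $t$ across the wall of band $j$ given by Lemma 2(i). The cells $\sigma_{j-1}$ and $\sigma_{j+1}$ are unchanged, while $k_j$ changes by one. Hence $\alpha_j\approx\alpha_{j+1}$, and all $\alpha_j\approx m(H)$.

By (6), $J-m(H)k$ is approximately the same on the five cells at any non-integer $t$. Consecutive unit intervals of $t$ share a cell in band $1$ or band $3$, so this quantity is approximately the same on all cells. The claim for $I$ follows from $I=J+S$. ∎

### H. Proof of Lemma 7

Let $H_1$ run from $a$ to the junction $v$, and let $H_2$ run from $v$ to $b$. Write $m=m(H)$. The implied constants below do not depend on $\eta$, which is taken sufficiently small. Along a side, $\delta$ denotes the change in potential in the direction of that side. For integer $t$, let $X_j(t)$ be the potential of $v$ at the point of zigzag $j$ at $t$.

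*Step 1: Walls.* On a wall side, $\delta_a$ and $\delta_b$ equal $1+O(\eta)$. By Lemma 6, the values of $I(H_1)=I(H)$ in the two adjacent cells differ by $m(1+O(\eta))$. Lemma 5(b), applied at $a$ in $H_1$, gives $\delta_v=1+O(\eta)$.

Applying Lemma 5(b) at $g$ now shows that $S^\sigma(H_i)$ is constant on each band up to $O(D(H_i))$, for $i=1,2$. Moreover, Lemma 4(i) and summation along walls give, for $j=1,2,3$,

$$X_j(t)-X_{j+1}(t)\le W_j(t),\quad\text{with equality up to }O(\eta)\text{ at walls of band }j.\tag{7}$$

*Step 2: Each zigzag is nearly monotone.* Call zigzag $j$ *falling* if $\delta_v\le1/50$ on all its sides, and *rising* if $\delta_v\ge-1/50$ on all its sides. We show that it is at least one of the two. By Lemma 4(i), $\delta_v\ge0$ on sloped sides and $\delta_v\le0$ on flat sides.

Let $\gamma_j$ be the increase of $S(H_1)$ from a fixed cell of band $j-1$ to a fixed cell of band $j$. The flow through $v$ is $I(H)-S(H_1)$. By Lemma 6 and Step 1, it changes by $-\gamma_j+O(\eta m)$ across a sloped side, and by $m-\gamma_j+O(\eta m)$ across a flat side.

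- If $\gamma_j\ge m/2$, apply Lemma 5(b) at $v$ in $H_2$ on each sloped side. There $\delta_b=O(\eta)$ and $\delta_g=0$, so $\delta_v=O(\eta)$. The zigzag is falling.
- If $\gamma_j<m/2$, apply Lemma 5(b) at $v$ in $H_1$ on each flat side. There $\delta_a=O(\eta)$ and $\delta_g=0$, so $\delta_v=O(\eta)$. The zigzag is rising.

*Step 3: All zigzags behave alike.* Suppose zigzag $j$ is falling and zigzag $j+1$ is rising. Then $X_j-X_{j+1}$ increases by at most $2/50$ in each of the 18 unit steps. For the pair $t<t^*$ of Lemma 2(ii), (7) gives

$$W_j(t)\ge W_j(t^*)-\tfrac{36}{50}-O(\eta).$$

This contradicts $W_j(t)\le W_j(t^*)-1$. The pair with $t>t^*$ likewise rules out zigzag $j$ rising and zigzag $j+1$ falling.

Thus every neighbour of a rising zigzag is rising and not falling, and vice versa. It follows that either no zigzag is falling or no zigzag is rising.

*Step 4: One part can be discarded.* Suppose no zigzag is falling. Each zigzag then has a side with $\delta_v>1/50$. This side is sloped, so $\delta_a\ge3/4$. By Lemma 5(b) at $g$, the quantity $S(H_1)$ changes by $O(D(H_1))$ across it. With Step 1, $S^\sigma(H_1)$ is constant over all cells up to $O(D(H_1))$. In particular, $|m(H_1)|=O(D(H_1))$.

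Use the level $k+s$. If $\sigma$ has a higher level than $\sigma'$, then Lemma 6 shows that both $I(H_1)$ and $J(H_1)=I(H_1)-S(H_1)$ are larger in $\sigma$ by at least $m/2$. Put $U(\nu)=\pi_v^\nu-\pi_a^\nu$ and $\rho=2D(H_1)/m$. Lemma 5(a) in $H_1$ gives

$$U(\nu')\le U(\nu)+\rho\quad\text{for all }\nu\in\mathcal P\cap\sigma,\ \nu'\in\mathcal P\cap\sigma'.$$

The point $\nu_\ell$ of Lemma 2(iii) lies in cells of levels $\ell-1$ and $\ell+1$. Hence $|U(\nu)-U(\nu_\ell)|\le\rho$ for every $\nu\in\mathcal P$ in a cell of level $\ell$, including $\nu_{\ell+1}$ when it is defined. There are eight levels in $\mathcal L$, and every point of $\mathcal P$ meets one of them. So $\operatorname{osc}U\le9\rho$, and $d(H_2)\le d(H)+9\rho$. Take $H'=H_2$ and $H''=H_1$.

Suppose instead that no zigzag is rising. Each zigzag then has a flat side with $\delta_v<-1/50$ and $\delta_b\le-3/4$. So $S^\sigma(H_2)$ is constant over all cells up to $O(D(H_2))$. Repeat the argument in $H_2$, using $J(H_2)=J(H)$, the level $k$, and $U=\pi_b-\pi_v$. Take $H'=H_1$ and $H''=H_2$. ∎

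### I. Proof of Proposition 2

We prove by induction on blocks that, for a sufficiently large absolute constant $C\ge\max(1,2C_0)$,

$$m(H)\,(\eta-d(H))_+\le C\,D(H).\tag{8}$$

This is immediate unless $m(H)>0$ and $d(H)<\eta$, so we assume both.

A single arc has mass zero. A single leg has $J^\sigma=0$ for all $\sigma$, so Lemma 6 gives $m(H)=O(D(H))$.

In a parallel composition, both parts have the same drift as $H$. Adding their inequalities gives (8).

In a series composition, (8) is immediate if $D(H)>\eta\,m(H)$. Otherwise, Lemma 7 and the induction hypothesis give

$$\begin{aligned}
m(H)(\eta-d(H))&\le m(H)(\eta-d(H'))_++C_0D(H'')\\
&\le m(H')(\eta-d(H'))_++2C_0D(H'')\\
&\le C\,D(H')+C\,D(H'')=C\,D(H).
\end{aligned}$$

The whole network has drift zero. By Lemma 4(iii), it has mass $1+O(\varepsilon)$ and defect $O(\varepsilon)$. This contradicts (8) when $\varepsilon$ is a sufficiently small absolute constant. ∎

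### J. Proof of Theorem 1

Let $c\le1$, and suppose that $M'$ is a series–parallel $(1+c,e^{cR})$-surrogate of $M_R$. Put $\Psi(y,z)=F_{M'}(Ry,R(z+36))/R$. For $z\le-36$, (1) and Lemma 1 give

$$\frac{F^*(y+c,z)}{1+c}-O(1/R)\le\Psi(y,z)\le(1+c)F^*(y-c,z)+O(1/R).$$

Since $F^*$ is Lipschitz, $|\Psi-F^*|=O(c+1/R)$ on the unit neighbourhood of $Q$.

Apply Lemma 3 with $\theta=1/R$ to the image of $\mathcal T$ under $(y,z)\mapsto(Ry,R(z+36))$. The function $\tilde N(y,z)=N(Ry,R(z+36))/R$ is again the value of a grounded network: rescale the potentials and costs, and absorb the shift into the arcs entering the sink.

For each $q\in\mathcal T$, the lemma gives a point $q'$ at distance $O(\log R/R)$ from $q$ with

$$\Psi(q')-O(1/R)\le\tilde N(q)\le\Psi(q).$$

Hence $|\tilde N-F^*|=O(c+\log R/R)$ on $\mathcal T$. For small $c$ and large $R$, this contradicts Proposition 2. ∎

### K. Proof of Corollary 1

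Fix $Z$ and a module $M$. Splitting the budget between the safeguard and $M$ gives

$$\log\Lambda_{M^\kappa}(B,Z)+\kappa B=\min_{0\le B'\le B}\big[\log\Lambda_M(B',Z)+\kappa B'\big].$$

Let $\Phi_M(\kappa)\in[-\infty,\infty)$ be the limit of this expression as $B\to\infty$. The function $\log\Lambda_M(\cdot,Z)$ is continuous, convex, and strictly decreasing. Therefore

$$\log\Lambda_M(B,Z)=\sup_{\kappa>0}\,[\Phi_M(\kappa)-\kappa B].$$

If the corollary failed, then for every $\kappa$ and $Z$ we would have $\Phi_{M'}\le\Phi_{M_R}+cR$ and $\Phi_{M_R}\le\Phi_{M'}+cR$. Thus $M'$ would be a $(1,e^{cR})$-surrogate of $M_R$, and hence a $(1+c,e^{cR})$-surrogate, contradicting Theorem 1. ∎
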